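# Marginal Laplace approximation in every norm and simultaneous credible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2023) approximates a marginal posterior by a Gaussian law on centered ellipsoids. His bound needs $p_e^3\ll n$ for the effective dimension of the target and, for a small target, $\bar p^{\,2}\ll n$ for the full effective dimension. This paper removes the restrictions on the shape of the set and on the size of the target. Under the same conditions, up to absolute constants, and for $\bar p\le cn$, the Laplace approximation gives the credible radius around the posterior mean in *every* norm, up to a factor $1\pm C\sqrt{\bar p/n}$. As a consequence, the target term in Spokoiny's bound can be deleted. Its other two terms are shown to be sharp. If the Hessian is Lipschitz, the Gaussian law with the posterior mean and covariance has error $\sqrt{\log^3N/n}$ on all polyhedra with $N$ facets. This rate is sharp, needs no nondegeneracy of the facets, and extends to a relative bound for small tail probabilities. The results are applied to the error-in-operator model.

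*AMS Subject Classification:* Primary 62F15. Secondary 62F25, 60E15.

## 1 Introduction

Let a posterior $\mathbb P_f$ have density proportional to $e^{f(\upsilon)}$. The Laplace method replaces it by $\mathcal N(\upsilon^*,\mathbb F^{-1})$, where $\upsilon^*$ maximizes $f$ and $\mathbb F=-\nabla^2f(\upsilon^*)$. Its total variation error is at most of order $\bar p/\sqrt n$, where $\bar p$ is the effective dimension and $n$ is the sample size; see Kasprzak et al. (2025) and Katsevich and Spokoiny (2025). This order is attained (Katsevich, 2023). Non-Gaussian corrections allow larger dimensions at the price of more derivatives (Katsevich and Katsevich, 2026; Peiretti and Kasprzak, 2026).

Often $\upsilon=(x,a)$, and only the law of the target $X$ matters. Tang and Reid (2021) treat a target of fixed dimension when the full dimension is below $n^{1/2}$. Sáenz and Sur (2026) find the limits of finite dimensional marginals in high dimensional generalized linear models. Our starting point is Theorem 2.12 of Spokoiny (2023), derived there from a mixed Laplace approximation. Up to tail terms it reads

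$$
\sup_{t>0}\bigl|\mathbb P_f(\|Q(X-x^*)\|\le t)-\mathbb P(\|Q\breve\gamma\|\le t)\bigr|
\lesssim \sqrt{\frac{p_e^3}{n}}+\sqrt{\frac{\bar p\,p_Q}{n}}+\frac{\bar p^{\,2}}{n\sqrt{p_Q}} . \tag{1.1}
$$

Here $\breve\gamma$ is the centered target marginal of the Laplace approximation. The numbers $p_e$ and $p_Q$ are the effective dimensions of the target and of the ellipsoid.

### Motivation: credible bands with an uncertain operator

Suppose a signal $x$ is recovered from $z=Ax+\varepsilon$, and $A$ is itself observed with noise. One usually wants intervals which hold simultaneously for all coordinates of $x$, or for its values on a fine grid. The target is then large and the credible set is a box, so (1.1) does not apply. The total variation bound does apply, but it pays for all the entries of $A$. Also, values at neighboring grid points are almost collinear, so a useful bound cannot involve their smallest covariance eigenvalue.

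### Contribution of this paper

We prove three results, each for $\bar p\le cn$ and with no separate condition on the target dimension.

1. Theorem 2.2 compares the posterior with its Laplace approximation on **all symmetric convex sets** around the posterior mean. The only loss, apart from a tail term, is a dilation by $1\pm C\sqrt{\bar p/n}$.
2. Theorem 2.3 proves **(1.1) without its first term**, for the same Gaussian law and the same center.
3. Theorem 2.4 gives the accuracy $\sqrt{p_{\mathcal V}^3/n}$ on convex sets, where $p_{\mathcal V}$ measures only the family of their normal directions. For $N$ simultaneous intervals this is $\sqrt{\log^3N/n}$, in place of $\bar p/\sqrt n$. This theorem assumes a Lipschitz Hessian and uses the posterior covariance.

Proposition 2.6 gives matching lower bounds. We do not address the computation of the posterior mean and covariance.

The first two results rest on the Gaussian correlation inequality of Royen (2014) and its centered version by Nakamura and Tsuji (2025). Hargé (2004) proved an earlier comparison of this kind for convex functions.

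The third result is related to normal approximation on rectangles (Chernozhukov et al., 2017). Bounds that are nearly linear in a Stein discrepancy were obtained by Fang and Koike (2021) under an eigenvalue condition, and by Fang et al. (2023) under conditions on small principal minors. Like the latter paper, we integrate over the faces of a polyhedron and use the outer cone argument of Nazarov (2003). A cancellation between adjacent facets lets us dispense with such conditions.

### Organization of the paper

Section 2 presents the general results and discusses the critical dimension. Section 3 treats the error-in-operator model. Appendices A–C contain the localization, the Gaussian inequalities, and the bound for polyhedra.

## 2 Laplace approximation of the marginal

### 2.1 Setup and conditions

Below $C,c>0$ are absolute constants which may change from line to line. The vector $\gamma$ is standard normal, and $\varphi$ is its density.

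Let $\upsilon=(x,a)\in\mathbb R^d$ with $x\in\mathbb R^p$. Let $f\colon\mathbb R^d\to[-\infty,\infty)$ be measurable and maximal at $\upsilon^*=(x^*,a^*)$, with $\mathbb F>0$. Define

$$
\breve{\mathbb F}=\mathbb F_{xx}-\mathbb F_{xa}\mathbb F_{aa}^{-1}\mathbb F_{ax},\qquad
\breve\gamma\sim\mathcal N(0,\breve{\mathbb F}^{-1}),\qquad \bar x=\mathbb E_fX,
$$

$$
W(u)=f(\upsilon^*)-f(\upsilon^*+u)-\tfrac12u^\top\mathbb Fu .
$$

Fix a symmetric matrix $D$ with $0<D^2\le\mathbb F$ and a number $\mathtt x>0$. Put

$$
\bar p=\operatorname{tr}(D^2\mathbb F^{-1}),\qquad r=C_1(1+\sqrt{\bar p}+\sqrt{\mathtt x}),\qquad \mathcal U=\{u:\|Du\|\le2r\}.
$$

The absolute constant $C_1\ge8$ is sufficiently large, and the absolute constant $c_0$ below is sufficiently small.

**$(\mathcal S_3^+)$** *$W$ is $C^2$ near $\mathcal U$, and $\|D^{-1}\nabla^2W(u)D^{-1}\|\le\tau\|Du\|$ on $\mathcal U$, where $\omega:=\tau r\le c_0$.*

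**$(\mathcal C)$** *$W(u)+\frac12\|Du\|^2\ge\frac r4\|Du\|$ whenever $\|Du\|\ge r$.*

Up to the numerical constants in $r$ and $\omega$, these conditions follow from those behind (1.1). Spokoiny's condition $(\mathcal S_3^+)$, integrated along a ray, gives ours with $\tau=\mathsf c_3n^{-1/2}$. His concavity condition says that $W(u)+\frac12\|Du\|^2$ is convex. This function vanishes at $0$ and is at least $r^2/2-\omega r^2/6\ge r^2/4$ when $\|Du\|=r$. Convexity then gives $(\mathcal C)$.

Theorem 2.4 alone uses the following stronger form of smoothness. It holds if $\tau$ bounds the operator norm of the third derivative on $\mathcal U$ in the metric $\|D\cdot\|$.

**$(\mathcal S_3^{L})$** *In addition, $\|D^{-1}\{\nabla^2W(u)-\nabla^2W(u')\}D^{-1}\|\le\tau\|D(u-u')\|$ for $u,u'\in\mathcal U$.*

### 2.2 Full dimensional bounds

Let $Y_f=\mathbb F^{1/2}(\upsilon-\upsilon^*)$ with $\upsilon\sim\mathbb P_f$. Since $\breve{\mathbb F}^{-1}=(\mathbb F^{-1})_{xx}$, there is a matrix $\Pi$ with

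$$
\breve{\mathbb F}^{1/2}(X-x^*)=\Pi Y_f,\qquad \Pi\Pi^\top=I_p. \tag{2.1}
$$

In the proofs we identify $K\subset\mathbb R^p$ with the cylinder $\{y:\breve{\mathbb F}^{-1/2}\Pi y\in K\}$. This preserves symmetry and convexity.

**Proposition 2.1.** *Assume $(\mathcal S_3^+)$ and $(\mathcal C)$. There is a random vector $Y$ with density $e^{-U}$, $U\in C^2(\mathbb R^d)$, such that, with $\delta=C\omega\le1/2$,*

$$
(1-\delta)I\le\nabla^2U\le(1+\delta)I,\qquad \|\mathbb EY\|\le\delta r, \tag{2.2}
$$

$$
\operatorname{TV}(Y_f,Y)+\|\mathbb EY_f-\mathbb EY\|+\|\operatorname{Cov}Y_f-\operatorname{Cov}Y\|_{\rm Fr}\le\varepsilon:=Ce^{-r^2/16}. \tag{2.3}
$$

*Under $(\mathcal S_3^L)$, the Hessian $\nabla^2U$ is $C\tau$-Lipschitz in operator norm.*

The proof is in Appendix A. Its constants do not depend on $C_1$. We take $C_1$ so large that every multiple of $\varepsilon$ occurring below is at most $e^{-\mathtt x}$.

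### 2.3 Credible sets in an arbitrary norm

**Theorem 2.2.** *Assume $(\mathcal S_3^+)$ and $(\mathcal C)$. For every symmetric convex $K\subset\mathbb R^p$,*

$$
\mathbb P\bigl(\breve\gamma\in\sqrt{1-\delta}\,K\bigr)-e^{-\mathtt x}
\le\mathbb P_f(X-\bar x\in K)\le
\mathbb P\bigl(\breve\gamma\in\sqrt{1+\delta}\,K\bigr)+e^{-\mathtt x}. \tag{2.4}
$$

*The upper bound holds with any other center in place of $\bar x$.*

*Proof.* By (2.2) and Lemma B.2, both bounds hold for $Y-\mathbb EY$ without $e^{-\mathtt x}$. The upper one holds for every shift of $Y$. For a vector $h$,

$$
\operatorname{TV}(Y,Y+h)\le\tfrac12\mathbb E|\langle\nabla U(Y),h\rangle|
\le\tfrac12\bigl(\mathbb E\,h^\top\nabla^2U(Y)h\bigr)^{1/2}\le\|h\|.
$$

Thus (2.3) gives $\operatorname{TV}(Y_f-\mathbb EY_f,\,Y-\mathbb EY)\le2\varepsilon$. Now use (2.1). ∎

To interpret the result, fix any seminorm $|\cdot|$. Let $t_f(\beta)$ and $t(\beta)$ be the $\beta$-quantiles of $|X-\bar x|$ and $|\breve\gamma|$. For $e^{-\mathtt x}<\beta<1-e^{-\mathtt x}$, (2.4) yields

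$$
\frac{t(\beta-e^{-\mathtt x})}{\sqrt{1+\delta}}\le t_f(\beta)\le\frac{t(\beta+e^{-\mathtt x})}{\sqrt{1-\delta}} . \tag{2.5}
$$

The factors depend neither on the seminorm nor on $p$.

### 2.4 Gaussian comparison and elliptic credible sets

We now return to the center $x^*$. Write

$$
\Delta(K)=\mathbb P(\breve\gamma\in\sqrt{1+\delta}\,K)-\mathbb P(\breve\gamma\in\sqrt{1-\delta}\,K).
$$

For a nonzero linear map $Q$, put $B_Q=Q\breve{\mathbb F}^{-1}Q^\top/\|Q\breve{\mathbb F}^{-1}Q^\top\|$ and $p_Q=\operatorname{tr}B_Q$.

**Theorem 2.3.** *Assume $(\mathcal S_3^+)$ and $(\mathcal C)$. For every symmetric convex $K$,*

$$
\bigl|\mathbb P_f(X-x^*\in K)-\mathbb P(\breve\gamma\in K)\bigr|\le7\Delta(K)+C\tau^2r^4+e^{-\mathtt x}. \tag{2.6}
$$

*If $\operatorname{tr}B_Q^2\ge\max(2,\,C_0^2p_Q)$ for some $C_0>0$, then*

$$
\sup_{t>0}\bigl|\mathbb P_f(\|Q(X-x^*)\|\le t)-\mathbb P(\|Q\breve\gamma\|\le t)\bigr|
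\le\frac C{C_0}\Bigl(\tau r\sqrt{p_Q}+\frac{\tau^2r^4}{\sqrt{p_Q}}\Bigr)+e^{-\mathtt x}. \tag{2.7}
$$

*With $\bar x$ in place of $x^*$, the terms containing $\tau^2r^4$ can be omitted.*

*Proof.* Let $m=\mathbb EY$, and let $\zeta\sim\mathcal N(0,1)$ be independent of $Y$ and $\gamma$. Define

$$
\psi(t)=\mathbb P(Y-m+tm\in K),\qquad
\beta_+=\mathbb P\Bigl(\frac{\gamma}{\sqrt{1+\delta}}\in K\Bigr),\qquad
\beta_-=\mathbb P\Bigl(\frac{\gamma}{\sqrt{1-\delta}}+\zeta m\in K\Bigr).
$$

Lemma B.2(i) gives $\psi\le\beta_+$ everywhere. Apply Lemma B.2(ii) to $(Y-m,\zeta)$ and the symmetric convex set $\{(y,t):y+tm\in K\}$. This gives $\mathbb E\psi(\zeta)\ge\beta_-$.

By Prékopa's theorem, $\psi$ is log-concave. Hence $\psi\le\psi(1)$ on at least one of the half-lines $t\le1$ and $t\ge1$. Each has $\zeta$-probability above $1/7$, so

$$
0\le\beta_+-\psi(1)\le7\,\mathbb E\{\beta_+-\psi(\zeta)\}\le7(\beta_+-\beta_-).
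$$

Anderson's inequality gives $\beta_-\le\mathbb P(\gamma\in K)\le\beta_+$. Therefore

$$
|\mathbb P(Y\in K)-\mathbb P(\gamma\in K)|\le7(\beta_+-\beta_-). \tag{2.8}
$$

Every symmetric set $K'$ satisfies $\mathbb P(\gamma+h\in K')\ge e^{-\|h\|^2/2}\mathbb P(\gamma\in K')$. Thus $\beta_+-\beta_-\le\Delta(K)+\|m\|^2/2$. Since $\|m\|\le C\tau r^2$, (2.3) and (2.8) prove (2.6).

For (2.7), scale $Q$ so that $M=Q\breve{\mathbb F}^{-1/2}\Pi$ has norm one. Then $\beta_\pm$ are the probabilities of one Euclidean ball under centered Gaussian laws with covariances

$$
B_Q/(1+\delta)\qquad\text{and}\qquad B_Q/(1-\delta)+Mmm^\top M^\top .
$$

Their nuclear distance is at most $3\delta p_Q+\|m\|^2$. Both dominate $\frac23B_Q$, and $\operatorname{tr}B_Q^2\ge2$. So both satisfy $\Lambda_1\Lambda_2\ge c\operatorname{tr}B_Q^2$ in Theorem B.3, and that theorem gives (2.7).

For the center $\bar x$, use (2.4) and the same comparison with $m=0$. ∎

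**Remark 2.1.** The condition involving $C_0$ is the one assumed for (1.1). The comparison inequality used to derive (1.1) also needs $\operatorname{tr}B_Q^2\ge3$; see Corollary E.3 of Spokoiny (2023). For $Q$ of small rank $k$, use (2.6) with $\Delta(K)\le C\delta\sqrt k$, which follows from Pinsker's inequality.

### 2.5 Simultaneous credible sets

Let $\mathcal V$ be a nonempty set of unit vectors in $\mathbb R^p$. Denote by $\mathcal K(\mathcal V)$ the class of sets

$$
K=\{x:\langle v,\breve{\mathbb F}^{1/2}x\rangle\le c_v\ \text{ for all }v\in\mathcal V\},\qquad c_v\in(-\infty,\infty].
$$

These sets need not be symmetric. Define the *effective dimension of the class* by

$$
p_{\mathcal V}=\mathbb E\sup_{s\in\mathcal S}\langle s,\gamma\rangle^2,\qquad
\mathcal S=\Bigl\{\frac{v\pm v'}{\|v\pm v'\|}:v,v'\in\mathcal V,\ v\pm v'\ne0\Bigr\}.
$$

Then $\mathcal V\subset\mathcal S$ and $1\le p_{\mathcal V}\le p$.

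Suppose $\mathcal V$ lies in a union of $N$ subspaces of dimension $k$. Then $\mathcal S$ lies in $N^2$ subspaces of dimension at most $2k$. Jensen's inequality and $\mathbb Ee^{\chi^2_{2k}/4}=2^k$ give

$$
p_{\mathcal V}\le3k+8\log N. \tag{2.9}
$$

This covers simultaneous convex regions for $N$ arbitrary linear images of $x$, each of dimension $k$.

**Theorem 2.4.** *Assume $(\mathcal S_3^+)$, $(\mathcal S_3^L)$ and $(\mathcal C)$. Let $G\sim\mathcal N(\bar x,\operatorname{Cov}_fX)$. Then*

$$
\sup_{K\in\mathcal K(\mathcal V)}\bigl|\mathbb P_f(X\in K)-\mathbb P(G\in K)\bigr|\le C\tau\,p_{\mathcal V}^{3/2}+e^{-\mathtt x}. \tag{2.10}
$$

*Moreover, let $K\in\mathcal K(\mathcal V)$ have $\alpha=\mathbb P(G\notin K)\ge e^{-\mathtt x}$, and put $\ell=p_{\mathcal V}+\log(1/\alpha)$. If $\tau\ell^{3/2}\le c$, then*

$$
|\mathbb P_f(X\notin K)-\alpha|\le C\tau\ell^{3/2}\,\alpha+e^{-\mathtt x}. \tag{2.11}
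$$

*Proof.* By (2.1), the event $X\in K$ is an intersection of half-spaces for $Y_f$ with normals in $\Pi^\top\mathcal V$. The isometry $\Pi^\top$ preserves $p_{\mathcal V}$. Proposition C.3 proves both claims, without $e^{-\mathtt x}$, for $Y$ and $\mathcal N(\mathbb EY,\operatorname{Cov}Y)$.

The Cramér–Rao inequality gives $\operatorname{Cov}Y\ge\frac23I$. By (2.3) and Pinsker's inequality, this Gaussian law is therefore within $C\varepsilon$ of $\mathcal N(\mathbb EY_f,\operatorname{Cov}Y_f)$ in total variation. This proves (2.10).

For (2.11), note that $\alpha\ge e^{-\mathtt x}\ge2C\varepsilon$. Passing from one Gaussian law to the other thus increases $\alpha$ and $\ell$ by a factor of at most two. ∎

For symmetric sets one may keep the Laplace covariance and the weaker smoothness condition.

**Corollary 2.5.** *Assume $(\mathcal S_3^+)$ and $(\mathcal C)$. Every symmetric $K\in\mathcal K(\mathcal V)$ satisfies $\Delta(K)\le C\omega p_{\mathcal V}$. Hence*

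$$
|\mathbb P_f(X-\bar x\in K)-\mathbb P(\breve\gamma\in K)|\le C\omega\,p_{\mathcal V}+e^{-\mathtt x}.
$$

*Proof.* Take $\breve{\mathbb F}=I$. The set $K$ is a decreasing limit of polyhedra from $\mathcal K(\mathcal V)$, so it suffices to bound $\Delta$ for a polyhedron with nonempty interior. Let $F_j$ be the facets of $\lambda K$, with outer normals $v_j$. Apply (C.1) with $k=2$, $\rho=\varphi$ and $R(y)=1+\sup_{s\in\mathcal S}|\langle s,y\rangle|$:

$$
\lambda\frac d{d\lambda}\mathbb P(\gamma\in\lambda K)=\sum_j\int_{F_j}\langle v_j,y\rangle\varphi(y)\le C\,\mathbb ER(\gamma)^2\le Cp_{\mathcal V}.
$$

Integrate in $\lambda$ and use (2.4). ∎

### 2.6 Critical dimension in marginal Laplace approximation

Let $\tau\asymp n^{-1/2}$ and $\mathtt x\lesssim\bar p$. By (2.5), the radii of credible balls around $\bar x$ are asymptotically correct in every norm once $\bar p\ll n$.

At the center $x^*$, (2.7) no longer needs $p_e^3\ll n$. For example, it tends to zero when $p_e=p_Q=n^{0.4}$ and $\bar p=n^{0.55}$. Both (1.1) and the total variation bound diverge in this case.

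For $N$ simultaneous intervals, (2.10) needs only

$$
\bar p\le cn,\qquad \log^3N\ll n .
$$

The first condition is used for localization only. If $\frac12\mathbb F\le-\nabla^2f\le\frac32\mathbb F$ and $(\mathcal S_3^L)$ hold on the whole space, Proposition C.3 applies directly in any dimension.

The next result shows that the rates are sharp for the Gaussian laws used above. In both parts $f$ is concave, $\upsilon^*=0$, $\mathbb F=D=I$, and $\nabla^2f$ is $\tau$-Lipschitz on $\mathbb R^d$. In particular, $\bar p=d$.

**Proposition 2.6.**

*(i) Let $\tau\sqrt d\le1$, $0\le\eta\le c\tau\sqrt d$ and $0\le\lambda\le c\tau d$. There is such an $f$ with*

$$
\operatorname{TV}\Bigl(\mathbb P_f,\ \mathcal N\Bigl(\frac{\lambda e_1}{1+\eta},\frac I{1+\eta}\Bigr)\Bigr)\le Ce^{-cd}.
$$

*Thus the order of $\delta$ in (2.4) cannot be reduced. For $Q=I_p$, the left side of (2.7) can be as large as*

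$$
c\min\{1,\ \tau\sqrt{dp}+\tau^2d^2/\sqrt p\}-Ce^{-cd}.
$$

*(ii) Let $p=d=N\ge C$ and $\tau\log^{3/2}N\le1$. There is such an $f$ for which the left side of (2.10), with $\mathcal V=\{e_1,\dots,e_N\}$, is at least $c\tau\log^{3/2}N$.*

*Proof.* (i) Fix a smooth function $b$ with values in $[0,1]$, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. Set

$$
g(u)=\eta\|u\|^2/2-\lambda u_1,\qquad W(u)=b(\|u\|^2/d)\,g(u).
$$

For small $c$, the product rule gives $\|\nabla^3W\|\le\tau$ and $\|\nabla^2W\|\le1/2$.

The functions $W$ and $g$ differ only on the ball $\|u\|^2\le d/4$. This ball has Gaussian measure at most $e^{-d/4}$, and both functions are bounded on it by $cd$. Also $\mathbb Ee^{-g(\gamma)}\ge e^{-\eta d/2}$ by Jensen's inequality. The total variation bound follows.

The $\chi_p^2$ density is at least $c/\sqrt p$ within distance $\sqrt p/2$ of $p$. For $\lambda=0$, the Gaussian probabilities of $\{\|x\|^2\le p\}$ therefore differ by at least $c\min(1,\eta\sqrt p)$.

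For $\eta=0$, the noncentral law is that of $\chi^2_{p+2J}$, where $J$ is Poisson with mean $\lambda^2/2$. Since $\mathbb P(\chi^2_{2j}\ge j)\ge1/2$, the difference is at least

$$
c\,\mathbb E\min(1,J/\sqrt p)\ge c\min(1,\lambda^2/\sqrt p).
$$

Take the worse of the two cases.

(ii) Let $W(u)=\sum_iw(u_i)$, where $w(0)=w'(0)=0$ and $w''(y)=\min(\tau y_+,1/2)$. The coordinates are independent, with a common density $\rho$. Since $0\le w(y)\le\tau|y|^3/6$, the normalizing constant, mean and variance of $\rho$ are within $C\tau$ of their standard normal values. Hence the density $\rho_G$ of $G_1$ satisfies

$$
\log\{\rho(y)/\rho_G(y)\}\le-w(y)+C\tau(1+y^2).
$$

Choose $z$ with $\mathbb P(G_1>z)=1/N$. Then $z\asymp\sqrt{\log N}$ and $\tau z\le1/2$. The ratio $w(y)/y^2$ is nondecreasing for $y>0$, so $w(y)\ge\tau zy^2/6$ for $y\ge z$.

For large $N$ this gives $\mathbb P_f(X_1>z)\le e^{-\kappa}/N$ with $\kappa=\tau z^3/12$. On $K=\{\max_ix_i\le z\}$ the error is at least

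$$
(1-e^{-\kappa}/N)^N-(1-1/N)^N\ge(1-e^{-\kappa})/e\ge c\tau\log^{3/2}N.\qquad∎
$$

Part (ii) shows that the power $p_{\mathcal V}^{3/2}$ cannot be lowered in general. It need not be optimal for each particular class $\mathcal V$.

## 3 Error-in-operator model

Following Spokoiny (2023), let $z\in\mathbb R^q$ be the data and $\widehat A$ a pilot estimate of the operator. Consider

$$
f(x,A)=-\tfrac12\|z-Ax\|^2-\tfrac{\mu^2}2\|\widehat A-A\|_{\rm Fr}^2-\tfrac12\|\mathsf Gx\|^2-\tfrac12\|\mathsf KA\|_{\rm Fr}^2 .
$$

Here $\mathsf G$ and $\mathsf K$ are symmetric penalizing operators, acting on vectors and on matrices respectively. The function $f$ is not concave. As a warm start condition, we restrict the prior to $\|x\|\le\mu/20$ and set $f=-\infty$ elsewhere.

Let $(x^*,A^*)$ be a maximizer, and fix $0\le\mathsf G_0^2\le\mathsf G^2$. Define

$$
D_x^2=A^{*\top}A^*+\mathsf G_0^2,\qquad n=\lambda_{\min}(D_x^2),
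$$

$$
p_e=\operatorname{tr}\{D_x^2(A^{*\top}A^*+\mathsf G^2)^{-1}\},\qquad q_e=\mu^2\operatorname{tr}(\mu^2I+\mathsf K^2)^{-1}.
$$

### 3.1 Marginal posterior

**Theorem 3.1.** *Suppose that*

$$
\|x^*\|\le\mu/40,\qquad\|A^*x^*-z\|\le\mu\sqrt n/4,\qquad 1+p_e+q_e+\mathtt x\le c\mu^2n .
$$

*Then Theorems 2.2–2.4 apply with $\tau=C/(\mu\sqrt n)$ and $\bar p\le p_e+q_e$. In particular, if $K$ is given by intervals for $N$ arbitrary linear functionals of $x$, then*

$$
|\mathbb P_f(X\in K)-\mathbb P(G\in K)|\le\frac{C\log^{3/2}(2N)}{\mu\sqrt n}+e^{-\mathtt x}. \tag{3.1}
$$

*Proof.* For $u=(\xi,V)$, put $|u|^2=\|D_x\xi\|^2+\mu^2\|V\|_{\rm Fr}^2$ and $Lu=A^*\xi+Vx^*$. Then

$$
\|Lu\|\le1.01|u|,\qquad\|V\xi\|\le|u|^2/(2\mu\sqrt n).
$$

Expanding $f$ gives

$$
u^\top\mathbb Fu=\|Lu\|^2+2\langle A^*x^*-z,V\xi\rangle+\mu^2\|V\|^2_{\rm Fr}+\|\mathsf G\xi\|^2+\|\mathsf KV\|_{\rm Fr}^2,
$$

$$
W(u)=\langle Lu,V\xi\rangle+\tfrac12\|V\xi\|^2 .
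$$

The cross terms $2\langle A^*\xi,Vx^*\rangle$ and $2\langle A^*x^*-z,V\xi\rangle$ are at most $|u|^2/40$ and $|u|^2/4$ in absolute value. Hence

$$
\mathbb F\ge\tfrac12\operatorname{block}\{A^{*\top}A^*+\mathsf G^2,\ \mu^2I+\mathsf K^2\}.
$$

Define $D$ by $\|Du\|^2=|u|^2/2$. Then $D^2\le\mathbb F$ and $\bar p\le p_e+q_e$.

For small $c$, the ratio $r/(\mu\sqrt n)$ is as small as needed. On $\mathcal U$ we have $\|\xi\|\le2\sqrt2\,r/\sqrt n<\mu/40$, so the restriction of the prior is inactive there. The formula for $W$ bounds its third derivative on $\mathcal U$ by

$$
C/(\mu\sqrt n)+Cr/(\mu^2n)\le C/(\mu\sqrt n).
$$

This gives $(\mathcal S_3^+)$ and $(\mathcal S_3^L)$.

On the support of the prior, $\|\xi\|\le3\mu/40$. Thus $-W(u)\le1.01\cdot\frac3{40}|u|^2\le\frac14\|Du\|^2$, which implies $(\mathcal C)$. Finally, (3.1) follows from (2.9) and (2.10). ∎

### 3.2 Critical dimension

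Without an operator penalty, $q_e=pq$. Consider $\mu^2=n$ and $p=q\asymp n$. Section 3.5 of Spokoiny (2023) notes that his bound fails in this regime.

Theorem 3.1 covers it when $p/n$ is a small constant. With $\mathtt x=\log n$, simultaneous intervals for all coordinates of the signal have error $O(n^{-1}\log^{3/2}n)$. Credible radii in any norm are correct up to a factor $1\pm Cp/n$. The last statement also holds with $A$ as the target, for instance in the spectral norm.

## A Localization

*Proof of Proposition 2.1.* Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$. Put

$$
\widetilde W(u)=\chi(\|Du\|^2/r^2)\,W(u),
$$

extended by zero outside $\mathcal U$.

In the variable $Du$, the $k$th derivative of $W$ on $\mathcal U$ is at most $C\tau r^{3-k}$ for $k\le2$. The $k$th derivative of the cutoff is at most $Cr^{-k}$ for $k\le3$.

Now regard both functions as functions of $y=\mathbb F^{1/2}u$. Then $Du=Ty$ with $\|T\|\le1$ and $\|T\|_{\rm Fr}^2=\bar p$. The product rule gives

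$$
|\widetilde W|\le C\omega r^2,\qquad\|\nabla\widetilde W\|\le C\omega r,\qquad\|\nabla^2\widetilde W\|\le C\omega .
$$

Under $(\mathcal S_3^L)$ it also shows that $\nabla^2\widetilde W$ is $C\tau$-Lipschitz. Define $U=\|y\|^2/2+\widetilde W+\mathrm{const}$. Then (2.2) follows, using $\mathbb E\nabla U(Y)=0$.

Let $g$ satisfy $(\mathbb E|g(\gamma)|^k)^{1/k}\le k$ for all $k\ge2$. For $s\ge r$, Gaussian concentration and Hölder's inequality with $k=s^2$ give

$$
\mathbb E|g(\gamma)|\mathbb 1(\|T\gamma\|>s)\le s^2\exp\{\tfrac12-\tfrac12(s-\sqrt{\bar p})^2\}.
$$

On the shell $s<\|Ty\|\le s+1$, both $-W$ and $-\widetilde W$ are at most $(s+1)^2/2-rs/4$. For $W$ this follows from $(\mathcal C)$, and for $\widetilde W$ from $|\widetilde W|\le r^2/4$.

Sum over $s=r,r+1,\dots$ and use $r\ge8(1+\sqrt{\bar p})$. Since $W=\widetilde W$ for $\|Ty\|\le r$,

$$
\mathbb E\,|g(\gamma)|\,\bigl|e^{-W(\gamma)}-e^{-\widetilde W(\gamma)}\bigr|\le2e\sum_s s^2e^{-rs/8}\le Ce^{-r^2/10}.
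$$

Both $\mathbb Ee^{-W(\gamma)}$ and $\mathbb Ee^{-\widetilde W(\gamma)}$ are at least $\frac12e^{-C\omega r^2}$. Also $\mathbb E|g(\gamma)|e^{-\widetilde W(\gamma)}\le2e^{C\omega r^2}$. For small $c_0$ we conclude that

$$
|\mathbb Eg(Y_f)-\mathbb Eg(Y)|\le Ce^{-r^2/12}.
$$

This applies to $|g|\le1$. By Gaussian hypercontractivity it also applies to $\langle v,y\rangle$ with $\|v\|=1$, and to $(y^\top By-\operatorname{tr}B)/\sqrt2$ with $B$ symmetric and $\|B\|_{\rm Fr}=1$. Together with $\|\mathbb EY\|\le r$, these three cases give (2.3). ∎

## B Gaussian correlation and comparison

**Theorem B.1** (Royen, 2014). *For symmetric convex sets $K,K'$,*

$$
\mathbb P(\gamma\in K\cap K')\ge\mathbb P(\gamma\in K)\,\mathbb P(\gamma\in K').
$$

Integration over level sets gives $\mathbb Eg(\gamma)h(\gamma)\ge\mathbb Eg(\gamma)\,\mathbb Eh(\gamma)$ for even log-concave $g,h$.

**Lemma B.2.** *Let $Y$ have density $e^{-U}$ with $U\in C^2$. Let $H>0$, and let $K$ be symmetric and convex.*

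*(i) If $\nabla^2U\le H$, then $\mathbb P(Y-b\in K)\le\mathbb P(H^{-1/2}\gamma\in K)$ for every $b$.*

*(ii) If $\nabla^2U\ge H$, then $\mathbb P(Y-\mathbb EY\in K)\ge\mathbb P(H^{-1/2}\gamma\in K)$.*

Part (ii) is a functional form of the inequality of Nakamura and Tsuji (2025). For completeness we derive it from Theorem B.1, by a doubling argument of the kind they use.

*Proof.* Take $H=I$.

(i) The function $e^{-U(b+y)}/\varphi(y)$ is log-convex, so its even part $g$ is convex. Theorem B.1, applied to $K$ and $\{g\le t\}$, gives

$$
\mathbb P(Y-b\in K)=\int_0^\infty\mathbb P(\gamma\in K,\ g(\gamma)>t)\,dt\le\mathbb P(\gamma\in K)\,\mathbb Eg(\gamma)=\mathbb P(\gamma\in K).
$$

(ii) Assume $\mathbb EY=0$ and $\mathbb P(\gamma\in K)>0$. Set $g_0=e^{-U}/\varphi$ and $h_0=\mathbb 1_K/\mathbb P(\gamma\in K)$. Define

$$
g_{k+1}(y)=\mathbb E\,g_k\Bigl(\frac{y+\gamma}{\sqrt2}\Bigr)g_k\Bigl(\frac{y-\gamma}{\sqrt2}\Bigr),
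$$

and define $h_{k+1}$ in the same way. All these functions are log-concave by Prékopa's theorem.

Put $I_k=\mathbb Eg_k(\gamma)h_k(\gamma)$. Write $I_k^2$ as a double integral and rotate the two variables by $\pi/4$. For fixed $y$, the product in the last display is even and log-concave in $\gamma$. Theorem B.1 therefore gives $I_k^2\ge I_{k+1}$.

The function $g_k\varphi$ is the density of the normalized sum of $2^k$ independent vectors with density $g_0\varphi$. The same is true for $h_k\varphi$. Both initial densities are bounded and centered, with finite covariance. By the local central limit theorem, $g_k\varphi$ and $h_k\varphi$ converge uniformly to nondegenerate Gaussian densities.

Fatou's lemma gives $\liminf I_k>0$. Since $I_0\ge I_k^{2^{-k}}$ for all $k$, we obtain $I_0\ge1$, which is the claim. ∎

For a covariance matrix $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, put $\Lambda_k^2(\Sigma)=\sum_{j\ge k}\lambda_j^2$. Let $\|\cdot\|_1$ be the nuclear norm.

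**Theorem B.3** (Götze et al., 2019). *If $\xi_i\sim\mathcal N(0,\Sigma_i)$, $i=1,2$, then*

$$
\sup_t|\mathbb P(\|\xi_1\|\le t)-\mathbb P(\|\xi_2\|\le t)|\le C\|\Sigma_1-\Sigma_2\|_1\sum_{i=1,2}\{\Lambda_1(\Sigma_i)\Lambda_2(\Sigma_i)\}^{-1/2}.
$$

## C Dimension free bounds for polyhedra

In this appendix $\mathcal V\subset\mathbb R^d$, and $\mathcal K(\mathcal V)$ is defined with the identity in place of $\breve{\mathbb F}$. We write $A[v,w]=v^\top Aw$.

### C.1 Integration over faces

Let $K\in\mathcal K(\mathcal V)$ be an intersection of finitely many of its defining half-spaces, with nonempty interior. Denote its facets by $F_j$ and their outer normals by $v_j\in\mathcal V$. Each face of codimension two has the form $F_{ij}=F_i\cap F_j$ for exactly one pair $i<j$. Let $\theta_{ij}\in(0,\pi)$ be the angle between $v_i$ and $v_j$. Sums over $i<j$ run over these faces.

**Lemma C.1.** *Let $\rho=e^{-\Phi}$ with $\Phi\in C^2$ and $\frac12I\le\nabla^2\Phi\le2I$. Let $R\ge1$ be a 3-Lipschitz function with $|\langle\nabla\Phi,s\rangle|\le R$ for all $s\in\mathcal S$. Then, for $k=2,3$,*

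$$
\sum_j\int_{F_j}R^{k-1}\rho+\sum_{i<j}\theta_{ij}\int_{F_{ij}}R^{k-2}\rho\le C\int_{K^c}R^k\rho . \tag{C.1}
$$

*Let further $M$ be a smooth field of symmetric matrices, bounded together with its derivatives and 1-Lipschitz in operator norm. If $|M[s,s]|\le R$ for all $s\in\mathcal S$, then*

$$
\Bigl|\int_K\sum_{l,m}\partial_l\partial_m(\rho M_{lm})\Bigr|\le C\int_{K^c}R^3\rho . \tag{C.2}
$$

*Proof.* For a face $F_{ij}$, let $s_\pm=(v_i\pm v_j)/\|v_i\pm v_j\|$. These two vectors belong to $\mathcal S$ and form an orthonormal basis of the span of $v_i,v_j$. Thus $|\langle\nabla\Phi,v\rangle|\le\sqrt2R$ for every unit vector $v$ in that span.

For such $v$, or for $v=v_j$, and for $0<t\le1/(6R(y))$, we have

$$
\rho(y+tv)\ge e^{-1}\rho(y),\qquad R(y+tv)\ge R(y)/2 .
$$

To each relative interior point $y$ of $F_j$, attach the outer normal segment of length $1/(6R(y))$. To each relative interior point $y$ of $F_{ij}$, attach the sector of that radius between $v_i$ and $v_j$. Its area is $\theta_{ij}/(72R(y)^2)$.

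Every point of an attached set has $y$ as its nearest point in $K$. So these sets, without their base points, are disjoint and lie outside $K$. Integrating $R^k\rho$ over their union proves (C.1).

Now put $A=\rho M$. This field and its first two derivatives decay at a Gaussian rate. By the divergence theorem, the integral in (C.2) equals $\sum_j\int_{F_j}\operatorname{div}(Av_j)$.

Split each divergence into its normal and tangential parts, and apply the divergence theorem inside $F_j$. The outer conormal of $F_i$ along $F_{ij}$ is $(v_j-\cos\theta_{ij}\,v_i)/\sin\theta_{ij}$. The two facets meeting at $F_{ij}$ therefore contribute together

$$
\frac{2A[v_i,v_j]-\cos\theta_{ij}\,(A[v_i,v_i]+A[v_j,v_j])}{\sin\theta_{ij}}
=\sin\theta_{ij}\,\bigl(A[s_+,s_+]-A[s_-,s_-]\bigr).
$$

To check this identity, substitute $v_i,v_j=\cos(\theta_{ij}/2)s_+\pm\sin(\theta_{ij}/2)s_-$. Hence the integral in (C.2) equals

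$$
\sum_j\int_{F_j}\partial_{v_j}A[v_j,v_j]+\sum_{i<j}\sin\theta_{ij}\int_{F_{ij}}\bigl(A[s_+,s_+]-A[s_-,s_-]\bigr).
$$

The first integrand is at most $(1+R^2)\rho$ in absolute value, and the second is at most $2R\rho$. Since $\sin\theta_{ij}\le\theta_{ij}$, (C.1) with $k=3$ proves (C.2). ∎

The factor $\sin\theta_{ij}$ matches the opening of the normal cone. This is why nearly parallel facets cause no loss.

### C.2 A Lipschitz Stein kernel

From now on $Y$ has density $e^{-U}$, where

$$
\tfrac12I\le\nabla^2U\le\tfrac32I,\qquad\|\nabla^2U(y)-\nabla^2U(y')\|\le\tau\|y-y'\| . \tag{C.3}
$$

The Cramér–Rao and Brascamp–Lieb inequalities give $\frac23I\le\Sigma:=\operatorname{Cov}Y\le2I$.

The next lemma combines the covariance representation of Helffer and Sjöstrand (1994) with synchronous coupling, as in Mackey and Gorham (2016). Our use of it follows the second order Poincaré method of Chatterjee (2009).

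**Lemma C.2.** *There is a bounded matrix field $\Gamma$, $4\tau$-Lipschitz in operator norm, such that*

$$
\mathbb E(Y-\mathbb EY)g(Y)=\mathbb E\,\Gamma(Y)\nabla g(Y)
$$

*for all smooth Lipschitz $g$. In particular, $\mathbb E\Gamma(Y)=\Sigma$.*

*Proof.* Let $d\xi_t=-\nabla U(\xi_t)dt+\sqrt2\,dB_t$ with $\xi_0=y$, and let $P_t$ be the semigroup of this diffusion. Two solutions driven by the same noise approach each other at rate $e^{-t/2}$.

The Jacobian $J_t(y)=\partial\xi_t/\partial y$ solves $\dot J_t=-\nabla^2U(\xi_t)J_t$, so $\|J_t\|\le e^{-t/2}$. Variation of constants gives

$$
\|J_t(y)-J_t(y')\|\le\int_0^te^{-(t-s)/2}\,\tau e^{-s/2}\|y-y'\|\,e^{-s/2}ds\le2\tau e^{-t/2}\|y-y'\| .
$$

Put $\Gamma(y)=\int_0^\infty\mathbb EJ_t(y)\,dt$. Reversibility and ergodicity give

$$
\operatorname{Cov}(h(Y),g(Y))=\int_0^\infty\mathbb E\langle\nabla P_th(Y),\nabla g(Y)\rangle\,dt .
$$

For $h=\langle v,\cdot\rangle$ we have $\nabla P_th=\mathbb EJ_t^\top v$, which proves the identity. ∎

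### C.3 Interpolation

We use two standard facts.

- **Concentration.** If a density $e^{-\Phi}$ has $\nabla^2\Phi\ge\frac12I$, then every $L$-Lipschitz function $g$ satisfies $\mathbb P(g-\mathbb Eg>z)\le e^{-z^2/(4L^2)}$ (Bakry et al., 2014, Chapter 5).
- **Talagrand's comparison theorem.** If a centered process $(\xi_s)$, indexed by a bounded subset of $\mathbb R^d$, has subgaussian increments $\|\xi_s-\xi_{s'}\|_{\psi_2}\le L\|s-s'\|$, then $\mathbb E\sup_s\xi_s\le CL\,\mathbb E\sup_s\langle s,\gamma\rangle$ (Vershynin, 2018, Section 8.6).

**Proposition C.3.** *Assume (C.3). Let $Z\sim\mathcal N(\mathbb EY,\Sigma)$, $K\in\mathcal K(\mathcal V)$ and $\alpha=\mathbb P(Z\notin K)$. Then*

$$
|\mathbb P(Y\notin K)-\alpha|\le C\tau p_{\mathcal V}^{3/2}.
$$

*If $\ell=p_{\mathcal V}+\log(1/\alpha)$ satisfies $\tau\ell^{3/2}\le c$, then also $|\mathbb P(Y\notin K)-\alpha|\le C\tau\ell^{3/2}\alpha$.*

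*Proof.* By translation assume $\mathbb EY=0$. Countably many of the defining half-spaces already determine $K$, so $K$ is a decreasing limit of finite intersections. It suffices to treat such an intersection with nonempty interior and $K\ne\mathbb R^d$.

*Step 1: the derivative along a path.* Take $Z$ independent of $Y$ and define

$$
Y_t=\sqrt t\,Y+\sqrt{1-t}\,Z,\qquad Y_t'=\sqrt{1-t}\,Y-\sqrt t\,Z,\qquad\alpha(t)=\mathbb P(Y_t\notin K).
$$

The function $\alpha(t)$ is positive and continuous on $[0,1]$.

Write $(\Gamma+\Gamma^\top)/2-\Sigma=4\tau M$. Then $M$ is bounded, symmetric and 1-Lipschitz, with $\mathbb EM(Y)=0$. Put $h_t(y)=\mathbb P(y+\sqrt{1-t}\,Z\in K)$. For $0<t<1$, the heat equation and Lemma C.2 give

$$
\alpha'(t)=-2\tau\,\mathbb E\operatorname{tr}\{M(Y)\nabla^2h_t(\sqrt t\,Y)\}. \tag{C.4}
$$

Fix $t$. Since $\nabla^2h_t$ is bounded, the right side is continuous under uniform convergence of $M$. By mollifying and recentering, it suffices to bound it for smooth $M$ with bounded derivatives and the properties just listed.

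*Step 2: reduction to Lemma C.1.* The pair $(Y_t,Y_t')$ is an orthogonal image of $(Y,Z)$. Its density $\rho(y,y')=e^{-\Phi(y,y')}$ thus satisfies $\frac12I\le\nabla^2\Phi\le\frac32I$. Regard $M$ as a function of $(y,y')$, evaluated at $\sqrt t\,y+\sqrt{1-t}\,y'$. The expectation in (C.4) equals

$$
\int dy'\int_K\sum_{l,m}\partial_{y_l}\partial_{y_m}(\rho M_{lm})\,dy .
$$

Indeed, with a smooth compactly supported function in place of $\mathbb 1_K$, this is integration by parts. Both sides integrate that function against an integrable kernel, so the identity extends to $\mathbb 1_K$.

Define

$$
R(y,y')=1+\sup_{s\in\mathcal S}|M[s,s]|+\sup_{s\in\mathcal S}|\langle\nabla_y\Phi,s\rangle| .
$$

This function is 3-Lipschitz. Apply (C.2) for each fixed $y'$ and integrate:

$$
|\alpha'(t)|\le C\tau\,\mathbb E\,R(Y_t,Y_t')^3\,\mathbb 1(Y_t\notin K). \tag{C.5}
$$

*Step 3: the size of $R$.* The processes $M[s,s]$ and $\langle\nabla_y\Phi,s\rangle$, indexed by $s\in\mathcal S\cup\{0\}$, are centered under $\rho$. Their increments are $2\|s-s'\|$-Lipschitz functions of $(y,y')$. For the first process this follows from

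$$
M[s,s]-M[s',s']=M[s-s',s+s'].
$$

Concentration and Talagrand's theorem, applied with both signs, give $\mathbb ER\le C\sqrt{p_{\mathcal V}}$.

Also $\mathbb P(R>\mathbb ER+z)\le e^{-z^2/36}$. Split the expectation in (C.5) at the level $\mathbb ER+6\sqrt{\log(1/\alpha(t))}$ and integrate this tail. The result is

$$
|\alpha'(t)|\le C\tau\,\alpha(t)\,\ell(t)^{3/2},\qquad\ell(t)=p_{\mathcal V}+\log(1/\alpha(t)). \tag{C.6}
$$

*Step 4: integration.* The right side of (C.6) is at most $C\tau p_{\mathcal V}^{3/2}$. This proves the first claim.

Inequality (C.6) also says that $|(\ell(t)^{-1/2})'|\le C\tau$. Since $\ell(0)\ge1$, the condition $\tau\ell(0)^{3/2}\le c$ implies $\ell(t)\le4\ell(0)$ on $[0,1]$. Using (C.6) once more,

$$
|\log\alpha(1)-\log\alpha(0)|\le C\tau\ell(0)^{3/2}\le1 .
$$

The second claim follows. ∎
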